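# Polynomial-time learning in small-memory environments by register scavenging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single quantum agent that learns to act near-optimally, in polynomial time, in every environment with a small memory. The agent must be able to act in superposition and to collect all registers that the environment discards during an epoch. The maps of the environment are unknown and arbitrary, but the same in every epoch, and the tester records only the total reward of each epoch. The number of epochs is polynomial in the dimension of the memory, the number of actions, the epoch length and the inverse accuracy, and is independent of the number of percepts. We use no oracle, no inverse maps, no access to the memory and no observability condition. The result covers all finite partially observable Markov decision processes with binary rewards, for which classical agents need exponentially many epochs in the worst case. If the memory is never reset, the agent matches every policy that does well from all starting states. In deterministic games with resets, a winning sequence of classical actions is found in polynomial time. The guarantee fails without scavenging, without the memory bound, or under a classical tester.

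## I. Introduction

A learning agent rarely sees the full state of its environment. When it does, near-optimal behavior can be learned in time polynomial in the number of states [1]. When it does not, even a small environment can require exponentially many trials [2], and planning is PSPACE-hard even if the environment is known [3]. Polynomial bounds on the number of trials therefore rest on assumptions that reveal the hidden state, through the percepts [4] or in hindsight [5]. The recent regret bounds for environments with a hidden quantum memory also need such an assumption [6].

Dunjko, Taylor and Briegel [7] asked which classically specified environments can be learned faster through quantum interaction. Their answer depends on the *quantum extension*, that is, on how the environment is physically realized. They introduced two powers for the agent. *Scavenging* collects the registers that the environment discards, and *hijacking* alters its memory. With both powers and a suitably chosen extension, a deterministic game becomes a Grover oracle. A winning sequence of $M$ actions, each from a set of size $n$, is then found in about $n^{M/2}$ games.

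Later work obtained exponential improvements for environments built around problems such as Simon's [8]. For fully observed environments, speed-ups are known given oracles and their inverses [9, 10]. It has been unclear how to account for the rewards earned while such oracles are in use [10].

The question we address is what a quantum agent can do when it can neither choose the extension nor touch the memory. We show that scavenging alone removes both the statistical and the computational obstacle of partial observability.

Our setting has three main assumptions. The environment applies the same unknown maps in each epoch of $M$ steps, using a memory of dimension at most $d_E$. The agent, which may act in superposition, receives everything discarded in those steps. The tester keeps only the total reward of each epoch. Between epochs the memory may be reset, left alone, or changed by an adversary.

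Our main result, Theorem 2, is an efficient agent that runs for $\mathrm{poly}(d_E,n,M,1/\varepsilon)$ epochs. Its expected reward per step, exploration included, is at most $\varepsilon$ below the best that a fully informed agent could earn from the average starting state. To our knowledge, this is the first polynomial-time guarantee for a quantum agent that covers all partially observable environments and all their small-memory extensions. The exponents are large, and we have not optimized them.

The underlying mechanism is that the hidden memory purifies what the agent holds. This has two consequences.

First, the agent can find out whether two courses of action leave the memory in the same state, by letting them interfere. It need not know any future actions that would tell the two states apart. We combine this test with an exploration scheme that tolerates arbitrary changes of the starting state.

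Second, planning becomes a small semidefinite program. Its feasible set contains all classical policies, so the agent can match the best one without finding it.

Several ingredients are known. The purification argument is the one that rules out quantum bit commitment [11]. The semidefinite program comes from quantum interactive proofs [12], and Le Gall, Liu, Nishimura and Wang [13] used it for *known* verifiers with small memory. Our model building is related to tomography of matrix product states [14] and to the learning of weighted automata [15]. We also use policy covers [16], online gradient ascent [17], and the exact simulation of Haar-random unitaries [18, 19].

The paper is organized as follows. Section II fixes the setting. Section III gives an example, which also shows why the assumptions are needed. Sections IV and V construct and analyze the agent when the discarded registers are small. Section VI removes that restriction and states the main theorem. Section VII gives applications, and Section VIII discusses open questions. The remaining proofs are in the Appendix.

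## II. Agent-environment interaction with scavenging

### A. Environments and testers

**Definition 1.** An environment with memory dimension $d_E$ and epoch length $M$ is *scavengeable* if it operates as follows.

1. At step $t\in\{1,\dots,M\}$ of every epoch, the agent hands over an action register $\mathcal H_A$ of dimension $n$. An isometry
$$V_t:\mathbb C^{d_E}\otimes\mathcal H_A\to\mathbb C^{d_E}\otimes\mathcal H_O,\qquad \mathcal H_O=\mathcal H_R\otimes\mathcal H_W,$$
is applied, and the agent receives $\mathcal H_O$. Here $\mathcal H_R$ is the reward qubit. The register $\mathcal H_W$ has $\ell$ qubits and contains the raw percept and everything discarded in this step.
2. Between epochs, arbitrary channels act on the memory together with any systems that the agent does not hold. These channels may vary from epoch to epoch, and the agent receives nothing from them.

Every channel becomes an isometry once its discarded systems are included, so the maps themselves are unrestricted. The environment may, for instance, measure each action and scramble the record before discarding it. The agent knows $n$, $M$, $\ell$ and $d_E$. An upper bound on $d_E$ suffices, since the memory can be padded.

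In [7], performance is judged by a *tester*, which applies unitaries to its own register, controlled by the classical basis of the messages. The *classical tester* copies every action and percept. We use a much weaker one.

**Definition 2.** The *tally tester* takes a fresh counter $|0\rangle\in\mathbb C^{M+1}$ for each epoch, and adds each reward bit to it by a controlled addition.

When rewards come only in the last step, this is the tester that copies just the reward status, whose study was suggested in [7].

Let $r_{k,t}$ be the weight of $|1\rangle$ in the reward qubit when it is handed over at step $t$ of epoch $k$. Our figure of merit is
$$\mathrm{Rate}_K=\frac1{KM}\sum_{k=1}^K\sum_{t=1}^M r_{k,t}.$$

**Lemma 1.** *The expected sum of the first $K$ counters is $KM\cdot\mathrm{Rate}_K$. The environment together with the current counter is scavengeable, with memory dimension $d=(M+1)d_E$.*

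*Proof.* A counter never overflows, so each addition raises its expectation by $r_{k,t}$. The map $V_t$ followed by the addition is an isometry. Replacing the counter is an operation between epochs. ∎

From now on the memory includes the counter, and $V_t$ includes the addition. Our positive results also hold with no tester, taking $d=d_E$.

### B. Strategies

A *strategy* $\pi$ describes the agent during one epoch. It is a sequence of contractions
$$A_t:B_{t-1}\to\mathcal H_A\otimes B'_t,\qquad B_0=\mathbb C,\qquad B_t=\mathcal H_O\otimes B'_t ,$$
where $B'_t$ is a private workspace. Each contraction is carried out as one outcome of a two-outcome measurement. On the other outcome, the agent plays a fixed action until the epoch ends.

Let $\mathcal L$ be the $d^2$-dimensional space of operators on the memory. We identify $Y\in\mathcal L\otimes B$ with a map $\mathbb C^d\to\mathbb C^d\otimes B$. For $\Sigma\succeq0$ we put $\|Y\|_\Sigma^2=\mathrm{Tr}(Y\Sigma Y^\dagger)$. The Frobenius norm is $\|\cdot\|_F$, and identity tensor factors are omitted. A strategy determines
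$$Y_0=\mathbb 1,\qquad Y_t=V_tA_tY_{t-1}\in\mathcal L\otimes B_t .$$
Each $V_t$ preserves $\|\cdot\|_\Sigma$, and $A_t$ does not increase it.

Let $R$ project onto reward 1. The *value* of $\pi$ from the memory state $\rho$, and the optimal value, are
$$v(\pi,\rho)=\frac1M\sum_{t=1}^M\|RY_t\|_\rho^2,\qquad v^*(\rho)=\sup_\pi v(\pi,\rho).$$
Playing $\pi$ earns an expected reward per step of at least $v(\pi,\rho)$, with equality if all $A_t$ are isometries. Every agent that starts the epoch uncorrelated with the memory can be dilated to such isometries. In particular, $v^*(\rho)$ is at least the value of the best history-dependent classical policy.

## III. An example with a combination lock

Let $M\ge3$, and let $a_1^*,\dots,a^*_{M-1}$ be a secret sequence of actions. The environment counts mistakes in a register $c\in\mathbb Z_M$, which is reset to $0$ between epochs. Its raw percept is the action it has just received:
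$$|c\rangle|a\rangle\mapsto|c+[a\ne a_t^*]\rangle\,|0\rangle_R|a\rangle_W\quad(t<M),\qquad |c\rangle|a\rangle\mapsto|c\rangle\,|[c=0]\rangle_R|a\rangle_W\quad(t=M).$$
Here $[\cdot]$ is the truth value. Nothing is discarded during an epoch, and the optimal value is $1/M$.

For $n=2$, the agent can send $(|00\rangle+|11\rangle)/\sqrt2$ as actions $t$ and $t+1\le M-1$. If $a_t^*\ne a_{t+1}^*$, both branches make one mistake and the state comes back intact. Otherwise the counts differ by two and the state comes back dephased. The agent thus learns the secret up to a global flip, without needing any reward.

Three small changes each destroy this advantage.

**Proposition 1.** *In each of the following cases, every agent has $\mathrm{Rate}_K\le K/(Mn^{M-1})$ for some secret.*

- *(a) The tester is classical, or the agent's actions are classical.*
- *(b) The environment also discards a copy of each action, and the agent does not scavenge it.*
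- *(c) The environment keeps a copy of the first $M-1$ actions until the epoch ends, so that $d_E=Mn^{M-1}$.*

*Proof.* In each case we may regard the first $M-1$ actions as measured. An epoch is then one classical guess, and the response depends on the secret only through whether the guess is right. Up to the first success, the guesses are distributed as in an environment that never rewards. For a uniformly random secret, the probability of any success in $K$ epochs is therefore at most $K/n^{M-1}$. ∎

A polynomial guarantee thus needs some restriction on the tester, on what is lost, and on the memory. We now show that ours suffice.

## IV. Models of a hidden memory

In this section and the next, $\mathcal H_W$ may have any dimension, and our bounds depend polynomially on $q=\dim\mathcal H_O$.

### A. Probes

A *probe* of length $t$ is an operator $X=\langle b|Y_t\in\mathcal L$, specified by a strategy and a basis vector $b$ of $B_t$. The agent knows this specification, but not the operator. If $X$ is a probe of length $t-1$, its *extensions* $\langle o|V_t|a\rangle X$, for basis vectors $a$ and $o$, are probes of length $t$. They are obtained by taking $A_t=|a\rangle\langle b|$.

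**Lemma 2.** *Let $X,X'$ be probes of the same length, and let $s\in\{1,i\}$. In one epoch starting from $\rho$, the agent can obtain $z\in\{0,\pm1\}$ with $\mathbb E z=\mathrm{Re}\big(\bar s\,\mathrm{Tr}(X^\dagger X'\rho)\big)$.*

*Proof.* Pad the two workspaces to equal dimensions and prepare a control qubit in $|+\rangle$. Controlled on it, apply the contractions of one probe or the other, including the final $\langle b|$. Put $z=0$ if a contraction fails. The surviving branch has Kraus operator $(|0\rangle X+|1\rangle X')/\sqrt2$. Measuring the control in the basis $(|0\rangle\pm s|1\rangle)/\sqrt2$ gives $z=\pm1$ with probability $\|X\pm\bar sX'\|_\rho^2/4$. ∎

For each $t\ge1$ the agent keeps a *pool* of probes $X_{t,1},\dots,X_{t,m_t}$ of length $t$, which is initially empty. The pool of length $0$ consists of $\mathbb 1$ alone. Define
$$X_t:\mathbb C^{m_t}\to\mathcal L,\quad |i\rangle\mapsto X_{t,i},\qquad\qquad F_t=V_tX_{t-1}:\mathbb C^{m_{t-1}}\otimes\mathcal H_A\to\mathcal L\otimes\mathcal H_O .$$
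The *list* at level $t$ consists of the pool of length $t$ and all extensions of the pool of length $t-1$. Let $\Gamma_t(\Sigma)$ be its Gram matrix for the form $\mathrm{Tr}(X^\dagger X'\Sigma)$, and let $G_t(\Sigma)$ be the block belonging to the pool. We write $\Gamma=(\Gamma_1,\dots,\Gamma_M)$. All of these are linear in $\Sigma$.

### B. Planning in a model

A *model* is a sequence of known linear maps $T_t:\mathbb C^{m_{t-1}}\otimes\mathcal H_A\to\mathcal K_t\otimes\mathcal H_O$, where $\mathcal K_t\subseteq\mathbb C^{m_t}$ has dimension at most $d^2$. We put $\mathcal K_0=\mathbb C$. The maps need not be isometries. They are meant to express the extensions through the pool, with *residual*
$$Z_t=F_t-X_tT_t .$$
Running a strategy in the model gives the vectors
$$y_0=1,\qquad x_t=A_ty_{t-1},\qquad y_t=T_tx_t .$$
They satisfy $\|x_t\|\le\|y_{t-1}\|$ and
$$Y_t-F_tx_t=V_tA_t(Y_{t-1}-X_{t-1}y_{t-1}),\qquad Y_t-X_ty_t=(Y_t-F_tx_t)+Z_tx_t. \tag{1}$$
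The *occupancy* of the strategy is $\omega=(\omega_1,\dots,\omega_M)$, where $\omega_t=\mathrm{Tr}_{B'_t}|x_t\rangle\langle x_t|$ acts on $\mathcal K_{t-1}\otimes\mathcal H_A$.

**Lemma 3.** *The occupancies form the compact convex set $\Omega$ defined by*
$$\omega_t\succeq0,\qquad \mathrm{Tr}_A\,\omega_t\preceq\sigma_{t-1},\qquad\text{where }\sigma_0=1,\quad\sigma_t=\mathrm{Tr}_O\,T_t\omega_tT_t^\dagger .$$
*Given $\omega\in\Omega$, linear algebra yields a strategy with occupancy $\omega$ and $\dim B'_t=nd^2$.*

The proof is in the Appendix. The value predicted by the model is linear in the occupancy:
$$f(\pi,\rho)=\frac1M\sum_t\|RX_ty_t\|_\rho^2=\sum_t\mathrm{Tr}(g_t\omega_t),\qquad g_t=\frac1M T_t^\dagger\big(G_t(\rho)\otimes R\big)T_t. \tag{2}$$
For $\Sigma\succeq0$ and $\lambda>0$, we define the *uncertainty* of a strategy as
$$u(\pi)=\sum_{t=0}^M\|y_t\|^2+\frac1\lambda\sum_{t=1}^M\|Z_tx_t\|_\Sigma^2. \tag{3}$$
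This is an affine function of $\omega$, whose coefficients are determined by the model and $\Gamma(\Sigma)$. Maximizing it is a semidefinite program.

### C. Fitting a model

The map $Y\mapsto Y\sqrt\Sigma$ turns $\|\cdot\|_\Sigma$ into the Frobenius norm. Let $X_t^*$ be the adjoint of $X_t$ in this geometry, and put $\Phi_t=(X_t^*X_t+\lambda)^{-1}X_t^*$. The singular value decomposition gives the standard facts of ridge regression:
$$\|\Phi_t\|\le\frac1{2\sqrt\lambda},\qquad 0\preceq X_t\Phi_t\preceq\mathbb 1,\qquad \min_c\big(\|Y-X_tc\|_\Sigma^2+\lambda\|c\|^2\big)=\lambda\big\langle Y,(X_tX_t^*+\lambda)^{-1}Y\big\rangle_\Sigma . \tag{4}$$
The minimum is attained at $c=\Phi_tY$. The *ideal model* is
$$T_t^\circ=\Phi_tF_t=(G_t+\lambda)^{-1}C_t,\qquad G_t=G_t(\Sigma),\quad C_t=X_t^*F_t. \tag{5}$$
The entries of $C_t$ are entries of $\Gamma_t(\Sigma)$. The range of $\Phi_t$ has dimension at most $d^2$, so $T^\circ$ is indeed a model.

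## V. The learning agent

### A. Construction

Fix $\varepsilon\in(0,1)$, and put
$$\alpha=\varepsilon/10,\qquad\theta=66M^3,\qquad\lambda=\alpha^2/(4M\theta).$$
Let $P$ be the least positive integer with $2Md^3L^2\le\alpha P$, where $L=\log_2(1+4dP^2/\lambda)$. Put
$$p=2q^2n^2d^2P,\quad \tau=\frac{nP}\lambda,\quad \eta=\frac{\lambda^2}{8qMP\tau},\quad\beta=\frac{2Mp^2}\alpha,\quad N=\Big\lceil\frac{P^3\beta^2}{\alpha\eta^2}+\Big(\frac{3\theta\tau^2\beta}\alpha\Big)^2\Big\rceil .$$
The agent runs $P$ *phases* of $N$ epochs each, so $K=PN$ is polynomial in $d,n,q,M$ and $1/\varepsilon$. Consecutive phases played with the same pools form a *stage*. A phase has three steps.

1. **Fit.** Add up the estimates from the earlier phases of the current stage, and let $\hat\Gamma$ be the nearest tuple of positive semidefinite matrices. Evaluate (5) with $\hat\Gamma$ in place of $\Gamma(\Sigma)$. Let $T$ be a model nearest to the result in Frobenius norm. It is found by a truncated singular value decomposition, with rows indexed by the pool.

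2. **Explore.** Let $\hat u$ be (3) evaluated with $\hat\Gamma$. Maximize it over $\Omega$, and obtain a maximizing strategy from Lemma 3. If $\hat u>32M^3$, add all probes $\langle b|Y_t$ of this strategy to the pools. In that case the present phase opens a new stage, with $\hat\Gamma=0$ and $T=0$.

3. **Play.** Start from $\omega=0$, and play $N$ epochs as follows.
   - With probability $1-\alpha$, play the strategy $\pi_k$ that Lemma 3 assigns to the current $\omega$. Put $\hat\Gamma^{(k)}=0$.
   - With probability $\alpha$, draw $t\le M$, indices $j,j'\le p$, and $s\in\{1,i\}$ uniformly. Apply Lemma 2 to members $j$ and $j'$ of the list at level $t$, taking $z=0$ if one is missing. Let $\hat\Gamma^{(k)}$ be the Hermitian part of $\beta sz|j\rangle\langle j'|$ at level $t$, and zero at the other levels.
   - In either case, compute $\hat g^{(k)}$ from (2), with $\hat\Gamma^{(k)}$ in place of $\Gamma(\rho)$. Replace $\omega$ by the point of $\Omega$ nearest to $\omega+\kappa\hat g^{(k)}$, where $\kappa=\theta/(\tau^2\beta\sqrt N)$.

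   The *estimate* of the phase is the average of its $N$ tuples $\hat\Gamma^{(k)}$.

Step 2 searches for behavior that the model cannot account for. Step 3 earns reward while gathering data for the next fit. Probes are never removed or redefined, so a change in the starting state can make the data obsolete, but cannot undo the exploration.

At most $P$ strategies enter the pools. Each contributes $qnd^2$ probes per level and has $Y_t^\dagger Y_t\preceq\mathbb 1$. Hence every list has at most $p$ members, and
$$\sum_iX_{t,i}^\dagger X_{t,i}\preceq P\,\mathbb 1. \tag{6}$$

### B. Accuracy of the data

This agent keeps only a classical record between epochs. Let $\varrho_k$ be the state of the memory at the start of epoch $k$, conditioned on that record. Let $\bar\varrho$ denote the average of $\varrho_k$ over a phase. We take $\Sigma$ to be the sum of $\bar\varrho$ over the earlier phases of the current stage, so $\mathrm{Tr}\,\Sigma\le P$.

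By Lemma 2, the conditional mean of $\hat\Gamma^{(k)}$ is $\Gamma(\varrho_k)$, and $\|\hat\Gamma^{(k)}\|_F\le\beta$. Martingale increments are orthogonal, so the mean squared distance between the estimate of a phase and $\Gamma(\bar\varrho)$ is at most $\beta^2/N$.

Call a phase *sound* if this distance was at most $\eta/P$ in every earlier phase. By Chebyshev's inequality,
$$\Pr[\text{some phase is not sound}]\le\frac{P^3\beta^2}{N\eta^2}\le\alpha. \tag{7}$$
In a sound phase $\|\hat\Gamma-\Gamma(\Sigma)\|_F\le\eta$, since projecting onto the positive cone does not increase the distance to $\Gamma(\Sigma)$. A perturbation estimate, given in the Appendix, then yields the following.

**Lemma 4.** *In a sound phase, the model fitted in Step 1 satisfies $\|T_t-T_t^\circ\|_F\le\sqrt\lambda/(MP)$ and $\|T_t\|_F\le\tau$. Moreover, $|\hat u(\pi)-u(\pi)|\le u(\pi)/2$ for every strategy $\pi$.*

### C. Exploration

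The next lemma is the central step. It shows that a large uncertainty in the model implies that the strategy reaches something new in the real environment, at one level at least.

**Lemma 5.** *At most $Md^2L$ sound phases enlarge the pools. During Step 3 of a sound phase, $u(\pi)\le\theta$ for every strategy $\pi$.*

*Proof.* For the second claim, if the pools have just been enlarged, then $T=0$, $\Sigma=0$ and $u=1$. Otherwise $u\le2\hat u\le\theta$ by Lemma 4.

For the first claim, equip $\mathcal L$ with the Frobenius inner product and define the operators
$$\Lambda_t=\lambda\mathbb 1+P\sum_i|X_{t,i}\rangle\langle X_{t,i}|$$
on $\mathcal L$. They do not depend on any memory state. Call a strategy *covered* if $P\langle Y_t,\Lambda_t^{-1}Y_t\rangle\le1$ for all $t\ge1$. We show that a covered strategy is never added in a sound phase.

Let $\pi$ be covered. By (4), applied with $P\mathbb 1$ in place of $\Sigma$,
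$$\min_c\big(P\|Y_t-X_tc\|_F^2+\lambda\|c\|^2\big)\le\lambda .$$
Since $\Sigma\preceq P\mathbb 1$, the minimum for $\Sigma$ is also at most $\lambda$. Therefore
$$\|(\mathbb 1-X_t\Phi_t)Y_t\|_\Sigma\le\sqrt\lambda,\qquad\|\Phi_tY_t\|\le1. \tag{8}$$

Put $e_t=\|Y_t-X_ty_t\|_\Sigma$. We prove by induction that $e_t\le2t\sqrt\lambda$ and $\|y_t\|\le t+1$. Both hold for $t=0$.

Write $y_t=\Phi_tF_tx_t+\delta_t$, where $\delta_t=(T_t-T_t^\circ)x_t$. The induction hypothesis gives $\|x_t\|\le M$, so $\|\delta_t\|\le\sqrt\lambda/P$ by Lemma 4. By (6) and $\mathrm{Tr}\,\Sigma\le P$, we have $\|X_t\delta_t\|_\Sigma\le P\|\delta_t\|\le\sqrt\lambda$. By (1), we have $\|Y_t-F_tx_t\|_\Sigma\le e_{t-1}$. Now use the identities
$$Y_t-X_ty_t=(\mathbb 1-X_t\Phi_t)Y_t+X_t\Phi_t(Y_t-F_tx_t)-X_t\delta_t,$$
$$y_t=\Phi_tY_t-\Phi_t(Y_t-F_tx_t)+\delta_t .$$
With (4) and (8), they give
$$e_t\le e_{t-1}+2\sqrt\lambda,\qquad\|y_t\|\le2+\frac{e_{t-1}}{2\sqrt\lambda}\le t+1,$$
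which completes the induction.

By (1), $\|Z_tx_t\|_\Sigma\le e_{t-1}+e_t\le4M\sqrt\lambda$. Hence $u(\pi)\le1+4M^3+16M^3\le21M^3$, and $\hat u(\pi)\le31.5M^3$. So $\pi$ is not added.

A strategy that is added in a sound phase thus violates the covering condition at some level $t$. Recall that $\det(\mathbb 1+W)\ge1+\mathrm{Tr}\,W$ for $W\succeq0$. Adding the strategy therefore at least doubles $\det\Lambda_t$, and it decreases no other determinant. The product $\prod_{t=1}^M\det(\Lambda_t/\lambda)$ starts at $1$. By (6) it never exceeds $(1+dP^2/\lambda)^{Md^2}\le2^{Md^2L}$. ∎

### D. Changing starting states

The model is fitted to past starting states and used on new ones. We measure how unfamiliar a state is by
$$\chi(\rho)=\mathrm{Tr}\big(\rho(\Sigma+\mu)^{-1}\big),\qquad\mu=\frac\lambda{4Pd}.$$

**Lemma 6.** *During Step 3 of a sound phase, $|v(\pi,\rho)-f(\pi,\rho)|\le\alpha(1+\chi(\rho))$ for every strategy $\pi$ and every state $\rho$.*

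*Proof.* Consider the positive operator $Q=\sum_t(Z_tx_t)^\dagger(Z_tx_t)$ on the memory. Lemma 5 gives $\mathrm{Tr}(Q\Sigma)\le\lambda\theta$. By (6),
$$\|Z_tx_t\|_F\le\sqrt{Pd}\,(\|y_{t-1}\|+\|y_t\|),$$
so $\mathrm{Tr}\,Q\le4Pd\theta$. Together these give $\mathrm{Tr}\big(Q(\Sigma+\mu)\big)\le2\lambda\theta$, and hence $Q\preceq2\lambda\theta(\Sigma+\mu)^{-1}$.

Put $e=\sum_t\|Z_tx_t\|_\rho$. By (1), $\|Y_t-X_ty_t\|_\rho\le e$ for all $t$. By Cauchy–Schwarz,
$$e^2\le M\,\mathrm{Tr}(Q\rho)\le\alpha^2\chi(\rho)/2 .$$
Since $\|Y_t\|_\rho\le1$, we obtain $|v-f|\le2e+e^2\le\alpha+2e^2/\alpha\le\alpha(1+\chi(\rho))$. ∎

Call a phase *unfamiliar* if $\chi(\bar\varrho)>1$. Adding its $\bar\varrho$ to $\Sigma$ at least doubles $\det(\mathbb 1+\Sigma/\mu)$. This determinant lies between $1$ and $(1+P/\mu)^d=2^{dL}$, so a stage has at most $dL$ unfamiliar phases. By Lemma 5, the number of phases that are both sound and unfamiliar is at most
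$$(1+Md^2L)\,dL\le2Md^3L^2\le\alpha P. \tag{9}$$

### E. The reward earned

Fix any strategy $\pi$. Consider Step 3 of a sound phase, conditioned on the record at its start. Let $\omega^*$ be the occupancy of $\pi$ in the current model, and let $\omega^{(k)}$ be that of $\pi_k$.

Every $\omega\in\Omega$ has $\|\omega\|_F\le\sum_t\mathrm{Tr}\,\omega_t\le\theta$, and $\|\hat g^{(k)}\|_F\le\tau^2\beta$. Projection onto $\Omega$ does not increase the distance to $\omega^*$. Telescoping the squared distances, as in [17], gives
$$\sum_k\langle\hat g^{(k)},\omega^*-\omega^{(k)}\rangle\le\frac{\theta^2}{2\kappa}+\frac{\kappa N\tau^4\beta^2}2=\theta\tau^2\beta\sqrt N .$$
The $k$-th term has conditional mean $f(\pi,\varrho_k)-f(\pi_k,\varrho_k)$ and absolute value at most $2\theta\tau^2\beta$. The sum of the terms and the sum of their conditional means therefore differ by at most $2\theta\tau^2\beta\sqrt N$ in expected absolute value. Thus
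$$\mathbb E\Big[\sum_k\big(f(\pi,\varrho_k)-f(\pi_k,\varrho_k)\big)\Big]_+\le3\theta\tau^2\beta\sqrt N\le\alpha N, \tag{10}$$
where $[\cdot]_+$ is the positive part.

Let $\Delta=\sum_k\big(v(\pi,\varrho_k)-v(\pi_k,\varrho_k)\big)$ be the loss in a phase. Always $\Delta\le N$. If the phase is sound and not unfamiliar, Lemma 6 and the linearity of $\chi$ bound $\Delta$ by $4\alpha N$ plus the positive part in (10). By (7) and (9), all other phases contribute at most $2\alpha K$ in expectation. The expected total loss is therefore at most $7\alpha K$.

The epochs spent on Lemma 2 cost at most a further $\alpha K$. We reserve the remaining $2\alpha K$ for finite precision, which is treated in the Appendix.

Finally, $\mathbb E\varrho_k$ is the reduced state $\rho_k$ of the memory at the start of epoch $k$, and $v(\pi,\cdot)$ is linear. Write
$$\bar\rho=\frac1K\sum_{k=1}^K\rho_k .$$
Since $\pi$ was arbitrary, we have proved our first result.

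**Theorem 1.** *In every scavengeable environment with output dimension $q$, under the tally tester, the agent above achieves $\mathrm{Rate}_K\ge v^*(\bar\rho)-\varepsilon$. Both $K$ and the agent's total computation time are polynomial in $d,n,q,M$ and $1/\varepsilon$.*

## VI. Reducing the assumptions: large discarded registers

Theorem 1 appears to leave the environment a simple defense. It could scramble what it discards over many qubits, making $q$ exponentially large.

However, the register $\mathcal H_W$ emitted at step $t$ is always supported on the span of the vectors
$$(\langle e'|\otimes\langle r|\otimes\mathbb 1)\,V_t\,|e\rangle|a\rangle,$$
where $e,e'$ run over a basis of the memory and $r\in\{0,1\}$. There are only $w=2nd^2$ such vectors. Their span may have no short description, but the agent can compress it without learning one.

**Lemma 7.** *For $w\le2^\ell$ there is a device with a quantum memory, depending only on $w$ and $\ell$, which at each use takes $\ell$ qubits and returns a system $\mathbb C^w$. Suppose that all its inputs in some adaptive experiment are supported on one $w$-dimensional subspace $\mathcal W$. Then the state of everything outside the device is the same as if one Haar-random unitary $U:\mathcal W\to\mathbb C^w$ had been drawn and applied at every use. The $k$-th use can be implemented with error $\delta$ using $\mathrm{poly}(k,w,\ell,\log(1/\delta))$ gates.*

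The device is a form of the exact path-recording oracle of [18, 19], which has also been applied to random purifications [20]. What matters here is that it never refers to $\mathcal W$. We give a proof in the Appendix.

**Theorem 2 (main result).** *There is a quantum agent which, given $d_E,n,M,\ell$ and $\varepsilon\in(0,1)$, runs for $K=\mathrm{poly}(d_E,n,M,1/\varepsilon)$ epochs and uses computation time $\mathrm{poly}(K,\ell)$. In every scavengeable environment with these parameters, under the tally tester, it achieves*
$$\mathrm{Rate}_K\ \ge\ v^*(\bar\rho)-\varepsilon ,$$
*where $\bar\rho$ is the average state of the memory at the start of an epoch in this interaction.*

*Proof.* Append blank qubits so that $2^\ell\ge w$, and enlarge each of the spans above to a subspace $\mathcal W_t$ of dimension exactly $w$. Use one device for each $t$. In every epoch, pass the register $\mathcal H_W$ of step $t$ through device $t$. Hand the result and the reward qubit to the agent of Theorem 1, run with $q=2w$ and accuracy $\varepsilon/2$.

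By Lemma 7, the interaction is a mixture, over $U_1,\dots,U_M$, of interactions with the environments $(U_tV_t)_t$. Each of these has the same function $v^*$ as the original, since a strategy can apply or undo $U_t$. Theorem 1 applies to each of them. Both $\mathrm{Rate}_K$ and $\bar\rho$ are averages over the mixture, and $v^*$ is convex, being a supremum of linear functions. Hence $\mathrm{Rate}_K\ge v^*(\bar\rho)-\varepsilon/2$ with exact devices.

Implement the devices with total error $\varepsilon/4$ in trace distance. This changes each side by at most $\varepsilon/4$. ∎

For a longer lifetime, the agent restarts every $K$ epochs.

## VII. Applications

### A. Partially observable environments

Consider a partially observable Markov decision process with hidden states $e$, raw percepts $s$ and binary rewards $r$. It has the extension
$$|e\rangle|a\rangle\mapsto\sum_{e',r,s}\sqrt{\Pr(e',r,s\mid e,a)}\;|e'\rangle\,|r\rangle_R\,\big(|s\rangle|e,a,e',r,s\rangle\big)_W, \tag{11}$$
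whose memory dimension is the number of hidden states. In this particular extension a scavenger can simply read the hidden state. Theorem 2 shows that no other extension of comparable memory can make the task hard, however it encodes its memory and its discarded registers.

**Corollary 1.** *Suppose a scavengeable environment is reset to the same state before every epoch. Under the tally tester, the agent of Theorem 2 has a rate at least that of the optimal history-dependent classical policy, less $\varepsilon$.*

For the lock of Section III, the agent reaches rate $1/(2M)$ in polynomially many epochs. By Proposition 1(a), an agent with classical actions needs at least $n^{M-1}/2$ epochs for some secret. In this example there is nothing to scavenge, so the two agents receive exactly the same registers.

### B. Environments without resets

If all $V_t$ are equal and nothing happens to the environment between epochs, the agent lives a single uninterrupted life. The epoch is then only a window chosen by the agent and the tester.

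**Corollary 2.** *In such a scavengeable environment, suppose that some $M$-step classical policy earns mean reward at least $\gamma$ per step from every memory state. Under the tally tester, the agent of Theorem 2 has $\mathrm{Rate}_K\ge\gamma-\varepsilon$.*

Indeed, $v^*(\bar\rho)\ge\gamma$ whatever $\bar\rho$ is. For the extension (11), it suffices to check the hypothesis on the classical hidden states.

Here $M$ plays the role of the return mixing time of Kearns and Singh [1]. Corollary 2 is a counterpart of their polynomial-time theorem for hidden states. Classically, learning partially observable environments without resets is possible, but with exponential bounds in general [21].

### C. Deterministic games

In the games considered in [7], the agent can extract a classical solution.

**Corollary 3.** *Suppose a scavengeable environment is reset to the same state before every epoch, its classical specification is deterministic, and some action sequence is rewarded. Under the tally tester, or with no tester, a rewarded sequence can be found with probability $1-\delta$ in $\mathrm{poly}(d_E,n,M,\log(1/\delta))$ epochs. The computation time is polynomial in these quantities and $\ell$.*

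*Proof.* Call a prefix of actions *viable* if it extends to a rewarded sequence. To test a prefix, run the agent of Theorem 2 with $\varepsilon=1/(2M)$, but override its first actions by the prefix. Return the overridden registers to it as part of $\mathcal H_W$, so that it again faces a scavengeable environment. Measure the reward qubit at a uniformly random step of the run.

If the prefix is viable, the outcome is 1 with probability at least $1/(2M)$.

If it is not viable, let $\rho$ be the reset state. Every product
$$\langle o_t|V_t|a_t\rangle\cdots\langle o_1|V_1|a_1\rangle\sqrt\rho$$
that respects the prefix and ends in a rewarding $o_t$ vanishes. By linearity, no agent obtains the outcome 1.

Thus $O(M\log(nM/\delta))$ repetitions decide viability with error at most $\delta/(nM)$. Extending a viable prefix one action at a time takes at most $nM$ such tests. ∎

This procedure can replace the Grover search in the construction of [7] for luck-favoring settings. When $d_E$ and $\ell$ are polynomial, the exploration period drops from order $n^{M/2}$ games to polynomially many. Neither hijacking nor a specially chosen extension is then needed.

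### D. Why the strategy remains quantum

In stochastic environments our agent keeps acting in superposition, and it does not output a classical policy. This is unavoidable for computational reasons. The argument is in the spirit of the NP-hardness result of [13].

**Proposition 2.** *Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial-time agent meets the guarantee of Corollary 1 under the classical tester. This holds even if the environment is known, the reset state is pure, and the agent receives the used memory after each epoch.*

*Proof.* Take a 3-CNF formula with $m$ clauses and $M-1$ variables. The memory holds a clause index, prepared in uniform superposition, and a counter in $\mathbb Z_4$, prepared in $0$. Step $t<M$ returns the binary action $a$, and increments the counter if setting variable $t$ to $a$ satisfies the indexed clause. Step $M$ rewards if the counter is nonzero.

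Under the classical tester, the agent receives only its own recorded actions before step $M$. Its assignment is therefore independent of the index. For an unsatisfiable formula its rate is at most $(1-1/m)/M$. For a satisfiable formula the optimal classical rate is $1/M$. Simulating the interaction polynomially many times, with $\varepsilon=1/(2mM)$, would decide satisfiability. ∎

## VIII. Discussion

For an agent that scavenges completely and is judged by its tally, a small memory is enough to make an environment efficiently learnable. The internal structure of the environment plays no further role. The environment cannot keep a long record of the agent's actions, and whatever it does not keep returns to the agent, where it can interfere.

The result has clear limits. Complete scavenging is plausible for engineered or laboratory systems, and not for macroscopic ones. The bounds are polynomial in the dimension of the memory, and Proposition 1(c) shows that this cannot be replaced by its number of qubits. Our dependence on $\varepsilon$ is much weaker than the square-root regret available under observability assumptions [6]. Without resets, the benchmark refers to the states actually reached, so the agent is not protected against traps.

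Three questions remain open. The first is to find the true exponents. The second is to determine how much of the discarded information may be lost before learning becomes hard. The third is whether the long-lived quantum memory used in Lemma 7 is necessary. The agent of Theorem 1 needs no quantum memory between epochs.

## IX. Appendix

### A. Proofs of lemmas

**Proof of Lemma 3.** For any strategy, $\sigma_t=\mathrm{Tr}_{B_t}|y_t\rangle\langle y_t|$. A contraction on $B_{t-1}$ can only decrease the marginal on $\mathcal K_{t-1}$, so the constraints hold. They define a closed convex set, and they bound each $\mathrm{Tr}\,\omega_t$ inductively.

Conversely, let $\omega\in\Omega$. Choose a purification $x_t$ of $\omega_t$ with $\dim B'_t=nd^2$, and put $y_t=T_tx_t$. Write $y_{t-1}$ and $x_t$ as matrices $\mathsf y$ and $\mathsf x$, with rows indexed by an orthonormal basis of $\mathcal K_{t-1}$. The constraint reads $\mathsf x\mathsf x^\dagger\preceq\mathsf y\mathsf y^\dagger$. With $\mathsf y^+$ the pseudoinverse, it follows that $\mathsf y^+\mathsf x$ is a contraction and that $\mathsf y\mathsf y^+\mathsf x=\mathsf x$. Its transpose is the required $A_t$. ∎

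**Proof of Lemma 4.** In the geometry of $\Sigma$, (6) gives $\|F_t\|_F\le\sqrt n\,P$. By (4), $\|T_t^\circ\|_F\le\tau/2$.

Let $\tilde T_t=(\hat G_t+\lambda)^{-1}\hat C_t$ be the fit before truncation. Then
$$\tilde T_t-T_t^\circ=(\hat G_t+\lambda)^{-1}\big[(\hat C_t-C_t)-(\hat G_t-G_t)T_t^\circ\big].$$
Since $\hat G_t\succeq0$, the right side has Frobenius norm at most $\eta(1+\tau/2)/\lambda\le\eta\tau/\lambda$. As $T^\circ$ is itself a model,
$$\|T_t-T_t^\circ\|_F\le\frac{2\eta\tau}\lambda\le\frac{\sqrt\lambda}{2MP}.$$
This proves the first two claims.

For basis vectors $o$ of $\mathcal H_O$ and $b$ of $B'_t$, the component $\langle o,b|Z_tx_t$ is a linear combination of members of the list at level $t$. The squared norms of the coefficient vectors, summed over $o$ and $b$, equal $q\|x_t\|^2+\|y_t\|^2$. Therefore
$$|\hat u-u|\le\frac{(q+1)\eta}\lambda\sum_{t=0}^M\|y_t\|^2\le\frac u2 .\qquad∎$$

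**Proof of Lemma 7.** After $k$ uses the device holds $k$ cells, each a copy of $\mathcal H_W\otimes\mathbb C^w$. Their state will lie in $\mathcal S_k=\mathrm{Sym}^k(\mathcal W\otimes\mathbb C^w)$. Let $\Pi_k$ be the projector that symmetrizes the cells. Define the isometry
$$I_k:\ |x\rangle\otimes\psi\ \mapsto\ \frac1{\sqrt w}\sum_{y=1}^w|y\rangle\otimes\big(\psi\otimes|x,y\rangle\big).$$
It stores the input in a new cell together with half of a maximally entangled state, and outputs the other half. Neither $I_k$ nor $\Pi_k$ depends on $\mathcal W$. The $k$-th use of the device is the partial isometry $\Theta_k$ in the polar decomposition of $\Pi_kI_k\Pi_{k-1}$.

Let $J_k=\sum_{j<k}(j\,k)$, where permutations act on the $\mathcal W$ factors only and the input counts as factor $k$. We use two known facts.

- The $J_j$ commute, and $D_k=\prod_{j\le k}(w+J_j)=\sum_{\sigma\in S_k}w^{\#\mathrm{cycles}(\sigma)}\sigma$ is central in the group algebra. The eigenvalues of $J_j$ are contents of boxes of Young diagrams [22]. On $\mathcal W^{\otimes k}$ these diagrams have at most $w$ rows, so $w+J_j\succeq1$.
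- Fix an orthonormal basis of $\mathcal W$. Let $\iota_k$ map $|x_1,y_1,\dots,x_k,y_k\rangle$ to the function $U\mapsto\prod_jU_{y_jx_j}$ in $L^2(\mathrm U(w))$. The Weingarten formula [23] states that $\iota_k^\dagger\iota_k=k!\,D_k^{-1}\Pi_k$.

Expand $\Pi_k=\frac1k\big(\mathbb 1+\sum_{j<k}\mathrm{swap}_{jk}\big)\Pi_{k-1}$, where the swaps exchange whole cells. On $\mathcal W\otimes\mathcal S_{k-1}$ this gives
$$I_k^\dagger\Pi_kI_k=\frac{w+J_k}{kw},\qquad\text{so that}\qquad\Theta_k=\sqrt{kw}\;\Pi_kI_k(w+J_k)^{-1/2}. \tag{12}$$

Since $D_k$ commutes with $\Pi_k$, the map $\phi_k=\iota_k(D_k/k!)^{1/2}$ is an isometry from $\mathcal S_k$ into $L^2(\mathrm U(w))$. Using $\iota_k\Pi_k=\iota_k$ and $D_k=D_{k-1}(w+J_k)$, we find
$$\phi_k\Theta_k\big(|x\rangle\otimes\psi\big)=\sum_y|y\rangle\otimes U_{yx}\,\phi_{k-1}\psi .$$
Up to isometries on its memory, the device thus starts with the constant function in $L^2(\mathrm U(w))$ and applies $U$ controlled on that register. Tracing out the register gives the Haar mixture.

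It remains to bound the cost. The projector $\Pi_k$ is an average of permutations, so $\Pi_kI_k\Pi_{k-1}$ has a block encoding of polynomial size. Singular vector transformation [24] implements the polar factor of a block-encoded matrix with error $\delta$, on singular values at least $s$, using the encoding $O(s^{-1}\log(1/\delta))$ times. By (12), the space $\mathcal W\otimes\mathcal S_{k-1}$ is spanned by right singular vectors with singular values at least $(kw)^{-1/2}$. ∎

### B. Finite precision

Section V was written in exact arithmetic. All its matrices have polynomial size and norm at most $2^{\mathrm{poly}(K)}$, whether or not the phase is sound. We check that polynomially many bits suffice.

The proof of Lemma 4 leaves a factor of two to spare. We may therefore store $T_t$ as a rounded product of matrices with inner dimension at most $d^2$.

The set $\Omega$ may have empty interior. For $\xi>0$, let $\Omega_\xi\supseteq\Omega$ be defined by $\omega_t\succeq0$ and $\mathrm{Tr}_A\omega_t\preceq\sigma_{t-1}+\xi\mathbb 1$. It contains the ball of radius $\xi/(2n)$ around $\omega_t=\xi\mathbb 1/(2n)$. The ellipsoid method [25] therefore maximizes linear functions over $\Omega_\xi$, and projects onto it, to exponential accuracy in time $\mathrm{poly}(K,\log(1/\xi))$.

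For $\omega\in\Omega_\xi$, replace $\mathsf y^+\mathsf x$ in the proof of Lemma 3 by
$$\mathsf a=\mathsf y^\dagger(\mathsf y\mathsf y^\dagger+\xi)^{-1}\mathsf x .$$
Since $\mathsf x\mathsf x^\dagger\preceq\mathsf y\mathsf y^\dagger+\xi$, this is a contraction and $\|\mathsf y\mathsf a-\mathsf x\|\le\sqrt\xi$. Errors grow by a factor of at most $\|T_t\|$ per step. The resulting strategy thus has an occupancy within $2^{\mathrm{poly}(K)}\sqrt\xi$ of $\omega$. In particular, every point of $\Omega_\xi$ is this close to $\Omega$, and the projections onto the two sets differ by at most $2^{\mathrm{poly}(K)}\xi^{1/4}$.

Take $\xi$ exponentially small. Step 2 then finds a strategy whose value of $\hat u$ is within $1/4$ of the maximum, and evaluates it to within $1/4$. Lemma 5 tolerates this. Covered strategies have $\hat u\le31.5M^3$ and are still never added, and $\hat u\le33M^3$ still gives $u\le\theta$. The errors in Step 3 change the total loss by less than $\alpha K$.

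Finally, the agent's quantum operations act on spaces of polynomial dimension. They can be synthesized with polynomially many gates and total trace-distance error $\alpha/2$. This changes $\mathrm{Rate}_K-v^*(\bar\rho)$ by at most $\alpha$.

## References

[1] M. Kearns and S. Singh, Near-optimal reinforcement learning in polynomial time, Mach. Learn. 49, 209 (2002).

[2] A. Krishnamurthy, A. Agarwal and J. Langford, PAC reinforcement learning with rich observations, NeurIPS (2016).

[3] C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of Markov decision processes, Math. Oper. Res. 12, 441 (1987).

[4] Q. Liu, A. Chung, C. Szepesvári and C. Jin, When is partially observable reinforcement learning not scary?, arXiv:2204.08967.

[5] J. N. Lee, A. Agarwal, C. Dann and T. Zhang, Learning in POMDPs is sample-efficient with hindsight observability, arXiv:2301.13857.

[6] J. Lumbreras, R. C. Huang, Y. Hu, M. Fanizza and M. Gu, Reinforcement learning for quantum processes with memory, arXiv:2603.25138.

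[7] V. Dunjko, J. M. Taylor and H. J. Briegel, Framework for learning agents in quantum environments, arXiv:1507.08482; see also Phys. Rev. Lett. 117, 130501 (2016).

[8] V. Dunjko, Y.-K. Liu, X. Wu and J. M. Taylor, Exponential improvements for quantum-accessible reinforcement learning, arXiv:1710.11160.

[9] D. Wang, A. Sundaram, R. Kothari, A. Kapoor and M. Roetteler, Quantum algorithms for reinforcement learning with a generative model, ICML (2021).

[10] A. Ambainis, J. F. Doriguello and D. Lim, A bit of freedom goes a long way: classical and quantum algorithms for reinforcement learning under a generative model, arXiv:2507.22854.

[11] D. Mayers, Phys. Rev. Lett. 78, 3414 (1997); H.-K. Lo and H. F. Chau, Phys. Rev. Lett. 78, 3410 (1997).

[12] A. Kitaev and J. Watrous, STOC (2000); T. Vidick and J. Watrous, Quantum proofs, Found. Trends Theor. Comput. Sci. 11, 1 (2016).

[13] F. Le Gall, Y. Liu, H. Nishimura and Q. Wang, Space-bounded quantum interactive proof systems, arXiv:2410.23958.

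[14] M. Cramer et al., Efficient quantum state tomography, Nat. Commun. 1, 149 (2010).

[15] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio, Learning functions represented as multiplicity automata, J. ACM 47, 506 (2000).

[16] A. Agarwal, M. Henaff, S. Kakade and W. Sun, PC-PG: policy cover directed exploration for provable policy gradient learning, NeurIPS (2020).

[17] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML (2003).

[18] B. Foxman, A. Lombardi, F. Ma, B. Nehoran and J. Wright, Quantum lazy sampling and path recording for any group, arXiv:2606.30281.

[19] D. Grinko and S. Yoshida, Quantum simulation of random unitaries from Clebsch–Gordan transforms, arXiv:2509.26623.

[20] E. Goldin, On random purifications of isometries and channels, arXiv:2611.04573.

[21] E. Even-Dar, S. M. Kakade and Y. Mansour, Reinforcement learning in POMDPs without resets, IJCAI (2005).

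[22] A.-A. A. Jucys, Symmetric polynomials and the center of the symmetric group ring, Rep. Math. Phys. 5, 107 (1974).

[23] B. Collins and P. Śniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Commun. Math. Phys. 264, 773 (2006).

[24] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).

[25] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).
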